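# Duality in multistage robust optimization: Primal worst almost equals dual best, whatever the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistage uncertain convex programs that bound the cumulative consumption of $m$ resources. Consumption in a period is nonnegative, convex in the decisions made so far, and concave in the uncertain data of that period. The data vary independently across periods but may be shared by the constraints. We show that for $K=\exp(O(m\varepsilon^{-2}\log^2m))$, either $K$ scenarios prove infeasibility, or some policy with at most $K$ plans violates the constraints by at most $\varepsilon$ and costs no more than the optimistic dual with $K$ scenarios. Here total supplies are normalized to at most one. The number $K$ depends neither on the horizon nor on the dimensions of the decisions and the data. In the worst case, $\exp(\Omega(m\varepsilon^{-2}))$ plans and $\exp(\Omega(\varepsilon^{-2}))$ scenarios are necessary. For linear data and fixed $m$ and $\varepsilon$, one linear program of polynomial size yields a policy with violation at most $\varepsilon$ and cost at most the robust optimal value, or proves infeasibility.

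*Keywords:* Robust optimization; Optimistic counterpart; Finite adaptability; Convex programming duality

## 1. Introduction

Consider the multistage uncertain problem

$$
(\mathrm P)\qquad
\begin{array}{ll}
\min & g(x)\\
\text{s.t.} & \displaystyle\sum_{k=1}^t f_k(x;u_k)\le b_t(x),\quad t=1,\dots,T,\\
& x=(x_0,x_1,\dots,x_T)\in X.
\end{array}
$$

The constraints are inequalities in $\mathbb R^m$, $m\ge2$. The vector $f_t$ is the consumption of $m$ resources in period $t$, and $b_t$ is their cumulative supply. The decision $x_0$ is made at the outset, and $x_t$ is made after the parameters $u_1,\dots,u_t$ have been observed. We assume throughout:

- **(A1)** The set $X$ is nonempty, convex and compact. The scenario $u=(u_1,\dots,u_T)$ ranges over a product $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_T$ of nonempty convex compact sets.
- **(A2)** The components of $f_t$ are continuous, nonnegative, convex in $x$ and concave in $u_t$. They depend on $x$ only through $x_0,\dots,x_t$.
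- **(A3)** The function $g$ is continuous and convex, the components of $b_t$ are continuous and concave, and $b_T(x)\le\mathbf 1$ on $X$.

The last inequality only fixes the units. The set $X$ holds all the certain constraints, which may be arbitrarily many and may link all periods. The uncertain parameters may multiply the decisions. An uncertain nonnegative cost can be treated as one more resource.

Beck and Ben-Tal [1] proved that when every constraint has its own uncertain parameter, the robust counterpart has the same value as the optimistic counterpart of the dual: *primal worst equals dual best*. In that case one plan, fixed in advance, is optimal, and one scenario accounts for its cost. Related results on the optimality of static solutions appear in [2,14], and a general theory is developed in [18].

In (P), the parameter $u_t$ enters many constraints, and the equality fails. It is then natural to give the decision maker $K$ plans and the dual $K$ scenarios, and to ask how large $K$ must be before the two values meet again.

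We show that, up to a constraint violation of $\varepsilon$, it suffices to take

$$
K=\exp\big(O(m\varepsilon^{-2}\log^2m)\big), \tag{1.1}
$$

with an absolute implied constant. The bound does not involve the horizon, any dimension other than $m$, or any upper bound or Lipschitz constant for the functions $f_t$. For the number of plans, the exponent is optimal up to the factor $\log^2m$. For the number of scenarios, it is optimal for each fixed $m$ up to a constant. The proof also gives a polynomial-time approximation scheme for linear problems with fixed $m$, in which the horizon and the dimension of the state are part of the input. The constants are large, and we do not treat uncertainty sets that couple the periods.

Policies with finitely many plans were introduced by Bertsimas and Caramanis [3]. Their convergence is studied in [11], and their limitations when there are many constraints in [6]. The general bounds on the number of plans that we are aware of grow with the dimension of the problem [10,13,15]. Finite scenario sets are used to compute lower bounds in [9]. Dual dynamic programming solves multistage problems with independent periods [8], but its known iteration bounds are exponential in the dimension of the state [17].

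Several ideas in our proofs are classical. Tracking a fictitious trajectory by reacting to the direction of the error goes back to Blackwell [4] and to Krasovskii and Subbotin [12]. Exponential prices, combined with step lengths chosen to avoid a dependence on the size of the data, are used by Garg and Könemann [7]. Our lower bounds use the two-expert prediction game; see [5] for a related bound on the regret of a learner with few switches.

Section 2 defines the primal and dual values. Section 3 introduces a static problem with constraint-wise uncertainty, to which the theorem of [1] applies. Section 4 converts its solutions into policies with few plans. The main results are proved in Section 5, and the lower bounds in Section 6.

## 2. Plans and scenarios

A *policy* on a set $W\subseteq\mathcal U$ is a map $\pi:W\to X$ such that, for $t=0,\dots,T$, the component $\pi_t(u)$ depends only on $u_1,\dots,u_t$. The values of $\pi$ are its *plans*, and its *cost* is $\sup_{u\in W}g(\pi(u))$. The policy is *$\varepsilon$-feasible* if

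$$
\sum_{k=1}^t f_k(\pi(u);u_k)\le b_t(\pi(u))+\varepsilon\mathbf 1\qquad\text{for all }u\in W,\ t=1,\dots,T,
$$

and *feasible* if this holds with $\varepsilon=0$.

Let $\operatorname{val}(W)$ be the infimum of the costs of the feasible policies on $W$, with $\inf\emptyset=+\infty$. The value of the adjustable robust counterpart [2] of (P) is $\operatorname{val}(\text{R-P})=\operatorname{val}(\mathcal U)$. Define

$$
\begin{aligned}
\mathrm{PW}_K&=\inf\{\text{cost of }\pi:\ \pi\text{ is feasible on }\mathcal U\text{ and has at most }K\text{ plans}\},\\
\mathrm{DB}_K&=\sup\{\operatorname{val}(W):\ W\subseteq\mathcal U,\ 1\le|W|\le K\}.
\end{aligned}
$$

For finite $W$, $\operatorname{val}(W)$ is the value of an ordinary convex program over a compact set. It is attained when finite, and it equals the value of the Lagrangian dual. Thus $\mathrm{DB}_K$ is the value of that dual under the best choice of $K$ scenarios. Clearly

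$$
\mathrm{DB}_K\le\operatorname{val}(\text{R-P})\le\mathrm{PW}_K .
$$

Since $g$ is bounded, $\mathrm{DB}_K=+\infty$ means that some set of at most $K$ scenarios admits no feasible policy.

We use the theorem of Beck and Ben-Tal in the following form.

**Lemma 2.1** (cf. [1, Theorem 4.1]). *Let $Z$ and $V_1,\dots,V_J$ be nonempty convex compact sets, and let $h_j(z;v_j)$ be continuous, convex in $z\in Z$ and concave in $v_j\in V_j$. Suppose that for every $v=(v_1,\dots,v_J)$ the system $h_j(z;v_j)\le0$, $j=1,\dots,J$, has a solution in $Z$. Then one $z\in Z$ solves it for all $v$.*

**Proof.** Let $\mu$ range over the unit simplex. Two applications of the minimax theorem for continuous convex–concave functions on convex compact sets [16] give

$$
\min_z\max_j\max_{v_j}h_j
=\max_\mu\min_z\max_v\sum_j\mu_jh_j
=\max_\mu\max_v\min_z\sum_j\mu_jh_j\le0.\qquad\square
$$

**Example 2.1** (*Production*). A manufacturer chooses production quantities $x_t$ in $T$ periods to maximize a linear profit. The certain constraints, such as capacities, lead times and storage limits, define a convex compact set $X\subseteq\mathbb R^n_+$ containing $0$. Production in period $t$ consumes $A_tx_t$, where $A_t$ is an uncertain nonnegative matrix in a convex compact set. Total consumption may not exceed a supply vector $b>0$.

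After dividing row $i$ by $b_i$, this is an instance of (P). If $\pi$ is $\varepsilon$-feasible, then $\pi/(1+\varepsilon)$ is feasible. In this example our results therefore give feasible policies that earn at least $1/(1+\varepsilon)$ times the optimal robust profit. □

**Example 2.2** (*A shared parameter*). For $y\in[0,1]$ and $v\in[-1,1]$, let

$$
\varphi(y;v)=\big(1+v(1-y),\ 1-vy\big)\ \ge0. \tag{2.1}
$$

The system $\varphi(y;v)\le\mathbf 1$ is solved by $y=1$ if $v>0$, and by $y=0$ if $v\le0$. No single $y$ works for both $v=1$ and $v=-1$. With a zero objective we get $\mathrm{DB}_1=0$ and $\mathrm{PW}_1=+\infty$. □

## 3. The priced counterpart

A *price path* is a sequence $\lambda=(\lambda_1,\dots,\lambda_T)$ of vectors in $\mathbb R^m_+$. Let $\mathcal P$ be a nonempty finite set of price paths. To each $\lambda\in\mathcal P$ we attach a plan $x^\lambda\in X$ and *reserves* $r^\lambda_1,\dots,r^\lambda_T\in\mathbb R^m_+$.

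These variables are required to be *nonanticipative*: for $t=0,\dots,T$, if two paths agree in their first $t$ entries, then so do the corresponding $x_0,\dots,x_t$ and $r_1,\dots,r_t$. The *priced counterpart* of (P) is

$$
(\text{S-}\mathcal P)\qquad
\begin{array}{lll}
\min & \displaystyle\max_{\lambda\in\mathcal P}g(x^\lambda)\\
\text{s.t.} & \displaystyle\sum_{k=1}^t r^\lambda_k\le b_t(x^\lambda), & \lambda\in\mathcal P,\ t=1,\dots,T,\\
& \lambda_t^{\mathsf T}f_t(x^\lambda;v)\le\lambda_t^{\mathsf T}r^\lambda_t\quad\text{for every }v\in\mathcal U_t, & \lambda\in\mathcal P,\ t=1,\dots,T.
\end{array}
$$

In the language of Example 2.1, a merchant quotes resource prices in each period. The manufacturer sets aside a bundle of resources whose value at those prices covers the value of his consumption under every realization of the data. Only the bundles have to fit within the supply.

The problem is static and convex. A convex combination of feasible solutions is feasible, and a feasible solution remains feasible when restricted to a subset of $\mathcal P$.

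**Proposition 3.1.** *If $\gamma\ge\mathrm{DB}_{|\mathcal P|}$ is finite, then $(\text{S-}\mathcal P)$ has a feasible solution of cost at most $\gamma$.*

**Proof.** Let $Z$ be the set of nonanticipative families $(x^\lambda,r^\lambda)$ that satisfy the first group of constraints and $g(x^\lambda)\le\gamma$ for all $\lambda$. This set is convex and compact.

By (A2) and nonanticipativity, the uncertain constraint indexed by $(\lambda,t)$ depends only on the prefix $(\lambda_1,\dots,\lambda_t)$. We regard it as one constraint per prefix, with its own parameter $v^{\lambda_1\dots\lambda_t}\in\mathcal U_t$.

Fix arbitrary values of these parameters, and put

$$
u^\lambda=\big(v^{\lambda_1},v^{\lambda_1\lambda_2},\dots,v^{\lambda_1\dots\lambda_T}\big).
$$

By (A1), $u^\lambda\in\mathcal U$. The set of these scenarios has at most $|\mathcal P|$ elements, so it carries a feasible policy $\pi$ of cost at most $\gamma$. Set $x^\lambda=\pi(u^\lambda)$ and $r_t^\lambda=f_t(x^\lambda;u^\lambda_t)$. This family belongs to $Z$, and it satisfies the uncertain constraints, with equality, at the chosen parameters. Lemma 2.1 completes the proof. □

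## 4. From prices to plans

Fix $\varepsilon\in(0,1]$ and put

$$
\begin{gathered}
L=\lceil\ln m\rceil,\qquad \rho=1+\frac{\varepsilon}{25},\qquad \kappa=\rho^5,\qquad \eta=\frac{\varepsilon}{2L},\\
\delta=\frac{\varepsilon^2}{156mL},\qquad R=\Big\lceil\frac{261mL}{\varepsilon^2}\Big\rceil,\qquad N=mR.
\end{gathered}\tag{4.1}
$$

Using $\kappa\le e^{\varepsilon/5}$ and $\ln\rho\ge\varepsilon/26$, we obtain

$$
\kappa\le1+\frac\varepsilon4\le\frac54,\qquad \frac1{\eta\ln\rho}\le\frac{52L}{\varepsilon^2},\qquad N\delta>\frac{3m}2. \tag{4.2}
$$

A *level* is a vector $n\in\mathbb Z^m_+$. Its price vector $q(n)$ has components $(\rho^{n_i}-1)/m$. The initial level $n^0$ has all components equal to $\lceil\log_\rho2\rceil+2$.

A *word* is a sequence of levels $w=(n^0,\dots,n^j)$, $0\le j<N$, such that

$$
\|n^k-n^{k-1}\|_\infty\le1\quad(k=1,\dots,j),\qquad \sum_{k=1}^j\|n^k-n^{k-1}\|_1\le R.
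$$

It is *full* if $j=N-1$. Any word can be *padded* to a full word by repeating its last level. A full word is determined by its unit steps, each described by a position, a coordinate and a sign. Hence the number of full words is at most

$$
\sum_{k=0}^R\binom{2m^2R}{k}\le(2em^2)^R\le(6m^2)^R. \tag{4.3}
$$

We let prices change in continuous time, identifying period $t$ with the interval $[t-1,t)$. A *timing* $\ell$ assigns a length $\ell_w\in[0,T]$ to every word $w$. Let $s_w$ be the sum of the lengths of the proper prefixes of $w$. The *round* of $w$ is

$$
I_w=[s_w,s_w+\ell_w)\cap[0,T),
$$

and it is *final* if $s_w+\ell_w\ge T$.

A timing and a full word $w$ define a *schedule* $\lambda(s)$, $0\le s<T$. On the round of the prefix $(n^0,\dots,n^j)$, the schedule equals $q(n^j)$. If the last round ends before $T$, its price stays in force until $T$.

Draw independent points $\sigma_t$ uniformly from $[t-1,t)$, and form the random price path

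$$
\lambda=(\lambda(\sigma_1),\dots,\lambda(\sigma_T)).
$$

Let $\mathcal P(\ell)$ be the set of paths that have positive probability for some full word. The randomness serves only to define averages; all our policies are deterministic.

Suppose that $z=(x^\lambda,r^\lambda)$ is a feasible solution of $(\text{S-}\mathcal P(\ell))$ of cost at most $\gamma$. For a full word $w$ and $s\in[t-1,t)$, define

$$
x^w=\mathbb E\,x^\lambda,\qquad x^w(s)=\mathbb E[x^\lambda\mid\sigma_t=s],\qquad r^w(s)=\mathbb E[r_t^\lambda\mid\sigma_t=s].
$$

These are well defined because the schedule is a right-continuous step function. Jensen's inequality gives $x^w\in X$, $g(x^w)\le\gamma$, and, for every $t$ and $v\in\mathcal U_t$,

$$
\int_0^tr^w(s)\,ds\le b_t(x^w),\qquad \int_0^Tr^w(s)\,ds\le\mathbf 1, \tag{4.4}
$$

$$
f_t(x^w;v)\le\int_{t-1}^tf_t(x^w(s);v)\,ds, \tag{4.5}
$$

$$
\lambda(s)^{\mathsf T}f_t(x^w(s);v)\le\lambda(s)^{\mathsf T}r^w(s),\qquad s\in[t-1,t). \tag{4.6}
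$$

By nonanticipativity, $r^w(s)$ and the components $0,\dots,t$ of $x^w(s)$ depend only on the schedule on $[0,s]$. Likewise, $x^w_t$ depends only on the schedule on $[0,t)$. Consequently, for any word $w$, the number

$$
C_w(\ell,z)=\int_{I_w}\lambda(s)^{\mathsf T}r(s)\,ds
$$

is the same whichever full extension of $w$ is used to define $\lambda(s)$ and $r(s)$.

We call the pair $(\ell,z)$ *balanced* if $C_w(\ell,z)\le\delta$ for every word $w$, with equality whenever the round of $w$ is not final. Thus time is measured by the value of the reserves that are set aside.

**Proposition 4.1.** *If $(\ell,z)$ is balanced, then there is an $\varepsilon$-feasible policy on $\mathcal U$ all of whose plans are among the points $x^w$, $w$ full. In particular, it has at most $(6m^2)^R$ plans and cost at most $\gamma$.*

**Proof.** Given a scenario $u$, we build a word round by round, starting from $(n^0)$. Write $x(s)$ and $r(s)$ for the functions associated with the current word after padding. For $s\in[t-1,t)$ put $a(s)=f_t(x(s);u_t)\ge0$. Later extensions of the word do not change $a$ or $r$ on the rounds already played. Define

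$$
D(s)=\int_0^s(a-\kappa r),\qquad \Phi=\eta\ln\sum_{i=1}^me^{D_i/\eta},\qquad p_i=e^{(D_i-\Phi)/\eta},\qquad \xi_i=\log_\rho(1+mp_i).
$$

The vector $p$ lies in the unit simplex. Let $n$ be the current level, and let $d_i=n_i-\xi_i$. At the end of each round that is not final, we append the level obtained by the rule

$$
n_i\leftarrow n_i+1\ \text{ if }d_i<2,\qquad n_i\leftarrow n_i-1\ \text{ if }d_i>4, \tag{4.7}
$$

leaving the other coordinates unchanged. When a final round is reached, we pad the word and stop.

We show by induction that every round starts with $2\le d_i\le4$ for all $i$, and that (4.7) always produces a word. Initially $p_i=1/m$, so $2\le d_i<3$. Assume that the claims hold up to the start of the current round.

*Step 1: the prices stay close to $p$.* As long as $1\le d_i\le5$ for all $i$, the current price $q=q(n)$ satisfies

$$
p\le q\le\kappa p+\frac{\kappa-1}{m}\mathbf 1. \tag{4.8}
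$$

By (4.6), $q^{\mathsf T}a\le q^{\mathsf T}r$. Except at finitely many times, we have $p_i'=p_i(D_i'-p^{\mathsf T}D')/\eta$, and hence

$$
|p_i'|\le\frac1\eta\sum_kp_k|D_k'|\le\frac{p^{\mathsf T}a+\kappa p^{\mathsf T}r}{\eta}\le\frac{9\,q^{\mathsf T}r}{4\eta}.
$$

Since $|\xi_i'|\le m|p_i'|/\ln\rho$, balance and (4.2) show that $\xi_i$ moves by at most

$$
\frac{9m}4\cdot\frac{52L}{\varepsilon^2}\cdot\delta=\frac34 .
$$

By continuity, $1\le d_i\le5$ throughout the round, so (4.8) holds throughout it. Rule (4.7) then returns each $d_i$ to $[2,4]$. The new level is nonnegative because $\xi_i\ge0$.

*Step 2: consumption stays close to the reserves.* Up to the end of the current round, (4.6) and (4.8) give

$$
\Phi'=p^{\mathsf T}a-\kappa p^{\mathsf T}r\le(q-\kappa p)^{\mathsf T}r\le\frac{\kappa-1}{m}\,\mathbf 1^{\mathsf T}r.
$$

By (4.4), the positive variation of $\Phi$ is at most $\kappa-1\le\varepsilon/4$. Since $\Phi(0)=\eta\ln m\le\varepsilon/2$, we get $D_i\le\Phi\le3\varepsilon/4$. Therefore

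$$
\int_0^sa=D(s)+\kappa\int_0^sr\le\int_0^sr+\varepsilon\mathbf 1. \tag{4.9}
$$

*Step 3: there are few steps.* By (4.4) and (4.9), the total variation of $D_i$ so far is at most $2+\frac54$. Also,

$$
\Phi(s)\ge\Phi(0)+\min_iD_i(s)\ge\Phi(0)-\tfrac54,
$$

so the total variation of $\Phi$ is at most $2\cdot\frac14+\frac54$. The total variation of $\ln p_i=(D_i-\Phi)/\eta$ is therefore at most $5/\eta$. Since $|\xi_i'|\le|(\ln p_i)'|/\ln\rho$, that of $\xi_i$ is at most $260L/\varepsilon^2$.

Each change of $n_i$ under (4.7) lowers $|d_i-3|$ by exactly one, and initially $|d_i-3|\le1$. So the number of changes of $n_i$, including the one now being made, is at most $260L/\varepsilon^2+1$. The total number of unit steps is at most $R$.

*Step 4: there are few rounds.* By (4.8), $q\le\frac32\mathbf 1$. Hence, by (4.4), the numbers $C_w$ of the rounds played so far add up to at most $3m/2<N\delta$. Each round that is not final contributes $\delta$, so there are at most $N-1$ such rounds. Together with Step 3, this shows that (4.7) produces a word. The induction is complete.

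Let $w(u)$ be the resulting full word, and set $\pi(u)=x^{w(u)}$. The schedule on $[0,t)$ depends only on $u_1,\dots,u_t$, so $\pi$ is a policy. By (4.5), (4.9) and (4.4),

$$
\sum_{k=1}^tf_k(\pi(u);u_k)\le\int_0^ta\le\int_0^tr+\varepsilon\mathbf 1\le b_t(\pi(u))+\varepsilon\mathbf 1.
$$

The bound on the number of plans follows from (4.3). □

The policy never has to record *when* a price changes. The end of each round is determined by the word and by $(\ell,z)$. This is why the number of plans does not depend on $T$.

## 5. Primal worst almost equals dual best

To obtain a bound on the number of scenarios that is also independent of $T$, we must choose the timing and the solution simultaneously. A timing determines a small priced counterpart, whose solution in turn determines the timing that would balance it. A fixed point theorem resolves this circularity.

**Theorem 5.1.** *Assume (A1)–(A3). Let $\varepsilon\in(0,1]$ and*

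$$
K=(18m^2)^R,\qquad R=\big\lceil261\,m\lceil\ln m\rceil\,\varepsilon^{-2}\big\rceil.
$$

*Then either some set of at most $K$ scenarios admits no feasible policy, or there is an $\varepsilon$-feasible policy on $\mathcal U$ with at most $K$ plans and cost at most $\mathrm{DB}_K$.*

**Proof.** Suppose that $\gamma=\mathrm{DB}_K$ is finite. The timings form a finite-dimensional cube. Cover it by finitely many relatively open cubes $B_\alpha$ of side at most $1/N$, and let $(\psi_\alpha)$ be a continuous partition of unity subordinate to this cover. Put

$$
\mathcal P_\alpha=\bigcup_{\ell\in B_\alpha}\mathcal P(\ell).
$$

We first show that $|\mathcal P_\alpha|\le K$. Fix a full word. Each of its unit steps takes place at a time $s$ that is a sum of at most $N$ lengths. As $\ell$ ranges over $B_\alpha$, this time ranges over an interval of length at most one, so $\lfloor s\rfloor$ takes at most two consecutive values.

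The first period in which the step shows in the sampled path is $\lfloor s\rfloor+1$ or $\lfloor s\rfloor+2$, where a value above $T$ means that it never shows. This leaves at most three possibilities for each step, and these first periods determine the path. Each full word therefore contributes at most $3^R$ paths, and (4.3) gives $|\mathcal P_\alpha|\le K$.

By Proposition 3.1, $(\text{S-}\mathcal P_\alpha)$ has a feasible solution $z_\alpha$ of cost at most $\gamma$. For a timing $\ell$, define

$$
z(\ell)=\sum_{\alpha:\ \psi_\alpha(\ell)>0}\psi_\alpha(\ell)\,z_\alpha\big|_{\mathcal P(\ell)}.
$$

This is a feasible solution of $(\text{S-}\mathcal P(\ell))$ of cost at most $\gamma$.

The function $c_w(\ell)=C_w(\ell,z(\ell))$ is continuous. Indeed, it equals $\sum_\alpha\psi_\alpha(\ell)C_w(\ell,z_\alpha)$. For $\ell\in B_\alpha$, the number $C_w(\ell,z_\alpha)$ is a fixed polynomial in the lengths of the intersections of the rounds with the periods, and these lengths are continuous in $\ell$.

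By Brouwer's theorem, the map of the cube of timings into itself given by

$$
\ell_w\ \mapsto\ \min\big\{T,\ \max\{0,\ \ell_w+\delta-c_w(\ell)\}\big\}
$$

has a fixed point $\ell$. At this point $\ell_w\ne0$, since $\ell_w=0$ implies $c_w(\ell)=0$. If $0<\ell_w<T$, then $c_w(\ell)=\delta$. If $\ell_w=T$, then the round is final and $c_w(\ell)\le\delta$. Hence $(\ell,z(\ell))$ is balanced, and Proposition 4.1 applies. □

Under a Slater condition, the violation can be traded for cost.

**Corollary 5.2.** *Assume (A1)–(A3). Suppose that some $\bar x\in X$ satisfies all the constraints of (P), in all scenarios, with slack at least $\theta>0$. Let $\Delta=\max_Xg-\min_Xg$. Then, for an absolute constant $C$ and all $K\ge2$,*

$$
0\le\mathrm{PW}_K-\mathrm{DB}_K\le C\,\frac{\Delta}{\theta}\,\ln m\,\sqrt{\frac{m}{\ln K}}.
$$

**Proof.** Put $\varepsilon=C\ln m\sqrt{m/\ln K}$. If $\varepsilon>1$, the bound holds because $\theta\le1$ and the gap is at most $\Delta$.

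Otherwise, for a suitable $C$, the number in Theorem 5.1 is at most $K$. Let $\pi$ be the policy given by that theorem, and let $\beta=\varepsilon/(\varepsilon+\theta)$. By convexity, $(1-\beta)\pi+\beta\bar x$ is feasible. It has at most $K$ plans, and its cost is at most $\mathrm{DB}_K+\beta\Delta$. □

The fixed point argument can be avoided by including all possible times of price changes in one priced counterpart. This gives an algorithm.

**Theorem 5.3.** *Assume (A1)–(A3). Suppose that $X$ and the sets $\mathcal U_t$ are polytopes given by linear inequalities, that $g$ and $b_t$ are affine, that $f_t$ is affine in $x$ and in $u_t$ separately, and that all data are rational. Fix $m$ and a rational $\varepsilon\in(0,1]$. In polynomial time one can either*

*(i) conclude that (P) has no feasible policy, or*

*(ii) compute the plans of an $\varepsilon$-feasible policy with at most $(6m^2)^R$ plans and cost at most $\operatorname{val}(\text{R-P})$.*

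*In case (ii), the choice among the plans is made by rule (4.7).*

**Proof.** Let $\mathcal P^*$ consist of the paths $(q(n_{(1)}),\dots,q(n_{(T)}))$ whose levels satisfy

$$
\sum_{t=1}^T\|n_{(t)}-n_{(t-1)}\|_1\le R,\qquad n_{(0)}=n^0.
$$

It contains $\mathcal P(\ell)$ for every timing $\ell$. Listing the unit steps by period, coordinate and sign shows that $|\mathcal P^*|\le(2mT+1)^R$.

Dualizing the maximization over $\mathcal U_t$ in each uncertain constraint turns $(\text{S-}\mathcal P^*)$ into a linear program of polynomial size. By Proposition 3.1, its value is at most $\operatorname{val}(\text{R-P})$. If it is infeasible, we are in case (i).

Otherwise let $z$ be an optimal solution. We choose the lengths $\ell_w$ one at a time, treating prefixes first. Once the lengths of the proper prefixes of $w$ are fixed, $C_w$ is a continuous, nondecreasing, piecewise linear function of $\ell_w$ that vanishes at $0$ and has at most $T+1$ pieces. Let $\ell_w$ be the least length for which $C_w=\delta$, or $T$ if there is none. The resulting pair is balanced.

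The number of words depends only on $m$ and $\varepsilon$, so all the lengths and all the points $x^w$ are rational and can be computed in polynomial time. Proposition 4.1 gives (ii). □

## 6. How many plans and scenarios are needed

Both lower bounds use the function $\varphi$ of (2.1). For sequences $y_t\in[0,1]$ and $u_t\in[-1,1]$ of length $H$, put

$$
S=\frac1H\sum_tu_t,\qquad G=\frac1H\sum_tu_ty_t.
$$

Then

$$
\frac1H\sum_t\varphi(y_t;u_t)-\mathbf 1=(S-G,\ -G). \tag{6.1}
$$

The larger component is $[S]_+-G$, where $[S]_+=\max\{S,0\}$.

**Theorem 6.1.** *Let $m\ge2$, $0<\varepsilon\le1/80$ and $\nu=\lfloor1/(80\varepsilon)\rfloor$. There is a linear instance of (P) that has a feasible policy, but in which every $\varepsilon$-feasible policy has more than $2^{\lfloor m/2\rfloor\nu^2}$ plans.*

**Proof.** The horizon consists of $\lfloor m/2\rfloor$ *epochs* of $H=64\nu^3$ periods each. In every period, $x_t\in[0,1]$ and $u_t\in[-1,1]$. In epoch $e$, the consumption of resources $2e-1$ and $2e$ is $\varphi(x_t;u_t)/H$, and the other resources are not used. Take $g=0$ and $b_t=\mathbf 1$. By Example 2.2, a feasible policy exists.

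Let $\pi$ be a policy with at most $2^{\lfloor m/2\rfloor\nu^2}$ plans. We generate a random scenario in *phases*. Within an epoch, let $S$ denote the running sum of the numbers $u_t/H$. If $|S|\ge1/\nu$ at the start of a phase, we set $u_t=0$ for the rest of the epoch.

Otherwise, we compare the responses of $\pi$ to the two continuations $u_t\equiv1$ and $u_t\equiv-1$. The phase runs up to and including the first period in which the responses differ, which we call a *split*. However, it lasts at most $H/\nu$ periods and never runs past the end of the epoch. A fair coin then decides which of the two signs is played throughout the phase.

Consider the number of plans that $\pi$ can still use, given the history. After a split, the two outcomes leave disjoint sets of plans. By the inequality of arithmetic and geometric means, the binary logarithm of this number drops by at least one in conditional expectation. It never increases. The expected total number of splits is therefore at most $\lfloor m/2\rfloor\nu^2$.

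Fix an epoch in which the expected number of splits is at most $\nu^2$, and let $S$ and $G$ refer to this whole epoch. Except at a split, the decisions in a phase do not depend on its coin. Hence

$$
\mathbb E\,G\le\frac{\nu^2}{2H}=\frac1{128\nu}.
$$

Let $h_1,\dots,h_J$ be the lengths of the phases, divided by $H$. At most $\nu+1$ phases end without a split, so $\mathbb E J\le3\nu^2$. Each length is determined before the corresponding coin is tossed. Thus

$$
\mathbb E\,S=0,\qquad \mathbb E\,S^2=\mathbb E\sum_jh_j^2,\qquad |S|\le\frac2\nu .
$$

If $|S|\ge1/\nu$ with probability at least $\frac12$, then $\mathbb E|S|\ge1/(2\nu)$. Otherwise the phases fill the epoch with probability at least $\frac12$, and the Cauchy–Schwarz inequality gives

$$
\mathbb E\,S^2\ge\frac{(\mathbb E\sum_jh_j)^2}{\mathbb EJ}\ge\frac1{12\nu^2},\qquad\text{so}\qquad \mathbb E|S|\ge\frac\nu2\,\mathbb E\,S^2\ge\frac1{24\nu}.
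$$

In both cases,

$$
\mathbb E\big([S]_+-G\big)\ge\frac1{48\nu}-\frac1{128\nu}>\frac1{80\nu}\ge\varepsilon.
$$

By (6.1), $\pi$ is not $\varepsilon$-feasible. □

**Remark 6.1.** In this instance, halve the consumption, add a decision $x_0\in[0,1]$, and take $b_t=\frac12(1+x_0)\mathbf 1$ and $g=x_0$. Then $\mathrm{DB}_K=0$, whereas $\mathrm{PW}_K\ge1/(80\nu)$ for $K\le2^{\lfloor m/2\rfloor\nu^2}$. The point $\bar x=(1,\frac12,\dots,\frac12)$ has slack $\frac14$, and $\Delta=1$. So for $K\ge2^m$, the rate in Corollary 5.2 is optimal up to a factor $O(\ln m)$.

**Theorem 6.2.** *Let $0<\varepsilon\le1/16$ and $T=\lfloor(16\varepsilon)^{-2}\rfloor$. There is a linear instance of (P) with $m=2$ and $T$ periods such that, whenever $K\le e^{T/49}$, every $\varepsilon$-feasible policy on $\mathcal U$ costs more than $\mathrm{DB}_K$.*

**Proof.** Let $u_t\in[-1,1]$. The initial decision contains a variable $\zeta\in[0,1]$. For each $t$, the decision $x_{t-1}$ contains a variable $y_t\in[0,1]$, which is thus chosen before $u_t$ is observed. Take

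$$
f_t=\frac{\varphi(y_t;u_t)}{2T},\qquad b_t=\frac{1+\zeta}2\,\mathbf 1,\qquad g=\zeta.
$$

By (6.1) with $H=T$, a policy is $\varepsilon$-feasible if and only if $[S]_+-G\le\zeta+2\varepsilon$ in every scenario.

For independent random signs $u_t$, we have $\mathbb E\,G=0$, $\mathbb E\,S^2=1/T$ and $\mathbb E\,S^4\le3/T^2$. Hölder's inequality gives $\mathbb E|S|\ge1/\sqrt{3T}$. Every $\varepsilon$-feasible policy on $\mathcal U$ therefore has cost

$$
\zeta\ge\frac1{2\sqrt{3T}}-\frac1{8\sqrt T}>\frac1{7\sqrt T}.
$$

Now let $|W|\le K$. It suffices to find a policy on $W$ with $[S]_+-G\le\sqrt{\ln K}/T$, because this number is at most $1/(7\sqrt T)$. Observe that

$$
[S]_+-G=\max_{\chi\in\{0,1\}}\frac1T\sum_tu_t(\chi-y_t).
$$

By the minimax theorem, it is enough to bound the expectation of the sum for each probability distribution of $(u,\chi)$ on $W\times\{0,1\}$, using a policy that may depend on the distribution.

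Put $\chi_t=\mathbb E[\chi\mid u_1,\dots,u_t]$, and choose $y_t=\chi_{t-1}$. Let $v_t$ be a most likely value of $u_t$ given $u_1,\dots,u_{t-1}$. Then

$$
\mathbb E\sum_tu_t(\chi-y_t)=\mathbb E\sum_t(u_t-v_t)(\chi_t-\chi_{t-1}).
$$

The martingale increments satisfy $\sum_t\mathbb E(\chi_t-\chi_{t-1})^2\le\frac14$. Since $1-p\le-\ln p$, the probability that $u_t\ne v_t$ is at most the conditional entropy of $u_t$ given the past. These conditional entropies add up to at most $\ln K$, so $\sum_t\mathbb E(u_t-v_t)^2\le4\ln K$. By the Cauchy–Schwarz inequality, the expectation above is at most $\sqrt{\ln K}$, as required. □
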